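# THE RATE OF THE RELAXATION METHOD FOR STRICTLY FEASIBLE LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider a consistent system

$$l_i(x)=a_i\cdot x+b_i\ge 0,\qquad |a_i|=1\qquad(i=1,\dots,m),\tag{1.1}$$

in Euclidean space, with solution set $\Omega$. The method of orthogonal projection passes from $x_\nu$ to $x_{\nu+1}$ by projecting on the farthest hyperplane whose inequality is violated. Agmon (**1**, Theorem 3) proved that the iterates tend to a solution $x^*$, and that

$$|x_\nu-x^*|\le 2R\theta^\nu,\qquad \theta=\sqrt{1-\mu^2}.\tag{1.2}$$

Here $R$ is the distance from $x_0$ to $\Omega$, and $\mu$ is a constant of the matrix, recalled in §2.

When $\Omega$ has interior points, the process can be made finite by reflecting (**9**) or by sufficiently strong over-projection (**5**). For orthogonal projection itself the best general factor known to us is still $\theta$, with $\mu$ possibly adapted to the particular $b_i$ (**5**; **3**, Proposition 1). We show that interior points give a better rate for the unchanged method, in terms of the same constant.

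(i) If $\Omega$ has interior points, then $|x_\nu-x^*|=O(e^{-3\mu^2\nu/2})$ (Theorem 3.2). For small $\mu$ this triples the exponent in (1.2). The implied constant depends on the system and on the sequence.

(ii) If $\Omega$ contains a ball of radius greater than $R$, then for every $\nu$
$$|x_\nu-x^*|\le 12R\,(1+4\mu^2\nu)^{1/4}\,\theta^{2\nu}.$$
A smaller ball costs only an explicit constant factor (Theorem 3.1). As a bound valid for all such systems this is exact up to a numerical factor, for every $\mu<1$ and every $\nu$ (Theorem 4.1).

(iii) Without interior points, $\theta$ cannot be replaced by $\theta^{1+\epsilon}$ for any fixed $\epsilon>0$, even asymptotically (Theorem 4.2).

Thus the hypothesis in (i) cannot be omitted. For a given matrix, the consistent systems which it excludes have $(b_1,\dots,b_m)$ in a finite union of hyperplanes.

In §5 we treat systematic projection, in which the inequalities are taken in a fixed cyclic order. A sweep costs about as much as one search for the farthest hyperplane. Mandel's estimate (**8**) gives the factor $(1-\mu^2/m)^{1/2}$ per sweep. For $m$ randomly chosen projections, Leventhal and Lewis (**7**) obtain the root mean square factor $(1-\sigma^2/m)^{m/2}$, roughly $e^{-\sigma^2/2}$, where $\sigma$ is a second constant with $\mu\le\sigma\le\mu\sqrt m$. We prove that, when $\Omega$ has interior points, every fixed order has an asymptotic factor per sweep of at most
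$$\frac{1-\sigma^2}{1+\sigma^2}\le e^{-2\sigma^2}.$$
This contrasts with the case of equations, where the cyclic order can be much slower than the random one (**12**; see also **13**).

Our results concern these two classical procedures. We make no comparison with methods that use momentum or change the metric.

**2. Preliminary lemmas.** We call $-l_i(x)$ the *deficit* of row $i$ at $x$, and put
$$r(x)=\max\{0,-l_1(x),\dots,-l_m(x)\},\qquad d(x)=\operatorname{dist}(x,\Omega).$$
Let $\rho\in[0,\infty]$ be the supremum of the radii of balls contained in $\Omega$.

A set $J$ of indices is *pointed* if the convex hull of the $a_i$, $i\in J$, does not contain the origin. Let $\mu$ and $\sigma$ be the largest numbers such that

$$\Big|\sum_{i\in J}p_ia_i\Big|\ge\mu\sum_{i\in J}p_i,\qquad \Big|\sum_{i\in J}p_ia_i\Big|\ge\sigma\Big(\sum_{i\in J}p_i^2\Big)^{1/2}\tag{2.1}$$

for all pointed $J$ and all $p_i\ge0$. Both are positive. Their reciprocals are Hoffman's constants (**6**) for the maximum norm and the Euclidean norm of the residual; see (**11**, formula (3)). We shall use the first inequality to compare the length of a path with its displacement, as in the perceptron theorem (**10**).

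LEMMA 2.1. *If $v\ne0$ is a non-negative combination of the $a_i$, $i\in I$, then $\max_{i\in I}a_i\cdot v\ge\mu|v|$, and $\mu$ is the largest number for which this holds for all $I$ and $v$. Moreover $r(x)\ge\mu d(x)$ for all $x$.*

*Proof.* By Carathéodory's theorem, $v=\sum p_ia_i$ with $p_i\ge0$ and with linearly independent rows from $I$. These form a pointed set, so
$$|v|^2\le\Big(\sum p_i\Big)\max_{i\in I} a_i\cdot v\le\mu^{-1}|v|\max_{i\in I} a_i\cdot v.$$
For equality, let $v$ be a convex combination of a pointed set with $|v|=\mu$, and let $I$ be its support. Since $v$ is the point of that convex hull nearest the origin, $a_i\cdot v=\mu^2$ for $i\in I$.

Finally, let $y$ be the point of $\Omega$ nearest to $x\notin\Omega$. Then $v=y-x$ is a non-negative combination of rows with $l_i(y)=0$, and for these rows $a_i\cdot v=-l_i(x)$. ∎

The first assertion identifies $\mu$ with the constant (3.4) of (**1**). We leave aside the case $\mu=1$, in which (1.2) gives a solution after one step.

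By a *step* we mean the passage from $x$ to $x'=x+sa_i$, where $s=-l_i(x)>0$.

LEMMA 2.2. *For every step and every point $y$,*
$$|x'-y|^2=|x-y|^2-s^2-2s\,l_i(y).\tag{2.2}$$

*Proof.* Expand the square and use $a_i\cdot(x-y)=-s-l_i(y)$. ∎

Take $y\in\Omega$ in (2.2). Along any sequence of steps starting at $x$, neither the distance to $y$ nor $d$ increases. The squares of the step lengths have sum at most $d(x)^2$, and all later points are within $2d(x)$ of $x$. For the farthest hyperplane, Lemma 2.1 also gives Agmon's inequality $d(x')\le\theta d(x)$.

LEMMA 2.3. *Let a sequence of steps start at a point $x$ with $d(x)<\rho$. There is a pointed set containing every index used in a step, and every index whose hyperplane passes through the projection on $\Omega$ of a point of the sequence or through its limit.*

*Proof.* Let $y$ be the projection of $x$ on $\Omega$. The ball with centre $y$ and radius $d(x)$ contains the sequence. It therefore contains any limit and, since projection does not increase distances, the projections on $\Omega$. Each index in question thus has $l_i\le0$ somewhere in this ball, so that $l_i(y)\le d(x)$. If $z$ is the centre of a ball in $\Omega$ of radius greater than $d(x)$, then $l_i(z)>d(x)$. Hence $a_i\cdot(z-y)>0$ for all these indices. ∎

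LEMMA 2.4. *If $N\ge1$, $0\le c_0\le\dots\le c_N\le1$ and $\varepsilon=1/(4N)$, then*
$$\prod_{k=0}^{N-1}\Big(1-c_k+\sqrt{c_{k+1}-c_k}\Big)\le6\Big(\frac{c_N+\varepsilon}{c_0+\varepsilon}\Big)^{1/4}.$$

*Proof.* Fix $k$, and put $\Delta=c_{k+1}-c_k$, $u=c_k+\varepsilon$ and $t=\max(0,\sqrt\Delta-u)$. The $k$th factor is at most $(1+\varepsilon)(1+t)$. We have $4t\le\Delta/u$ and $t^2\le\Delta\le1$, so
$$(1+t)^4\le(1+4t)(1+6t^2)\le\frac{c_{k+1}+\varepsilon}{c_k+\varepsilon}\,e^{6\Delta}.$$
Multiplying over $k$ gives the result with the constant $e^{1/4}e^{3/2}<6$. ∎

**3. Projection on the farthest hyperplane.** Write $r_k=r(x_k)$ and $d_k=d(x_k)$. Then $x_{k+1}=x_k+r_ka_{i_k}$, where $i_k$ is a row of greatest deficit. Ties may be broken in any way.

THEOREM 3.1. *Let $\Omega$ have interior points. Put $H=1$ if $R<\rho$, and $H=R/(\theta\rho)$ otherwise. Then*
$$|x_\nu-x^*|\le2d_\nu\le12\,HR\,(1+4\mu^2\nu)^{1/4}(1-\mu^2)^\nu\qquad(\nu=0,1,\dots).\tag{3.1}$$

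*Proof.* Suppose first that $R<\rho$. Fix $N\ge1$ with $x_N\notin\Omega$, and let $J$ be the pointed set of Lemma 2.3. Going backwards in time, we construct convex combinations $g_N,\dots,g_0$ of the $l_i$, $i\in J$. Let $v_k$ be the gradient of $g_k$, and put $\varphi_k=-g_k(x_k)$. By (2.1), $\mu\le|v_k|\le1$.

Let $y$ be the projection of $x_N$ on $\Omega$. Write $y-x_N=\sum p_ia_i$, where $p_i\ge0$ and only rows with $l_i(y)=0$ occur, and set $g_N=\sum p_il_i/\sum p_i$. Then
$$\varphi_N=|v_N|\,d_N>0.$$

Suppose that $g_{k+1}$ has been found and that $\varphi_{k+1}>0$. Put $a=a_{i_k}$ and $\gamma_k=a\cdot v_{k+1}$. No convex combination of the $l_i$ has a deficit greater than $r_k$ at $x_k$, so
$$-g_{k+1}(x_k)=\varphi_{k+1}+r_k\gamma_k\le r_k.$$
Hence $\gamma_k<1$ and $r_k\ge\varphi_{k+1}/(1-\gamma_k)$.

As in Gilbert's nearest point algorithm (**4**), let $v_k=(1-\tau)v_{k+1}+\tau a$ be the point of the segment $[v_{k+1},a]$ nearest the origin. Set $g_k=(1-\tau)g_{k+1}+\tau l_{i_k}$. The choice of $v_k$ gives
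$$a\cdot v_k\ge|v_k|^2,\qquad v_{k+1}\cdot v_k\ge|v_k|^2.\tag{3.2}$$
In particular $(1-\tau)\gamma_k+\tau=a\cdot v_k$ is positive. We may therefore insert the lower bound for $r_k$ and obtain
$$\varphi_k=(1-\tau)\varphi_{k+1}+r_k\big[(1-\tau)\gamma_k+\tau\big]\ge\frac{\varphi_{k+1}}{1-\gamma_k}>0.$$
This completes the construction. Since $g_0\ge0$ on $\Omega$, we have $\varphi_0\le|v_0|R$, and so
$$d_N\le R\,\frac{|v_0|}{|v_N|}\prod_{k=0}^{N-1}(1-\gamma_k).\tag{3.3}$$

To estimate the product, write $|v_k|^2=\alpha_k=\mu^2+\theta^2c_k$. Then $0\le c_0\le\dots\le c_N\le1$. By (3.2),
$$|a-v_k|^2\le1-\alpha_k,\qquad|v_{k+1}-v_k|^2\le\alpha_{k+1}-\alpha_k,\qquad \gamma_k\ge\alpha_k+(a-v_k)\cdot(v_{k+1}-v_k).$$
Consequently
$$1-\gamma_k\le\theta^2\Big[1-c_k+\sqrt{(1-c_k)(c_{k+1}-c_k)}\Big].\tag{3.4}$$
Apply Lemma 2.4, and note that $|v_0|/|v_N|\le(\alpha_0/\alpha_N)^{1/4}$. With $h(c)=(c+\varepsilon)/(\mu^2+\theta^2c)$, (3.3) becomes
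$$d_N\le6R\,\theta^{2N}\big(h(c_N)/h(c_0)\big)^{1/4}.$$
The function $h$ is monotone on $[0,1]$. If it decreases, the last quotient is at most $1$. Otherwise the quotient is at most $h(1)/h(0)=\mu^2(1+4N)$. In both cases it is at most $1+4\mu^2N$, which proves (3.1) for $R<\rho$.

If $R\ge\rho$, let $\nu_0$ be the least integer with $R\theta^{\nu_0}<\rho$. Then $\theta^{-\nu_0}\le H$. For $\nu<\nu_0$ we have $d_\nu\le R\theta^\nu\le HR\theta^{2\nu}$. For $\nu\ge\nu_0$ we apply the case already proved, starting from $x_{\nu_0}$, where $d_{\nu_0}\le R\theta^{\nu_0}$. ∎

For a fixed system more is true, because the hyperplanes used eventually all pass through the limit. To exploit this we need to limit how unevenly the step lengths can vary.

LEMMA 3.1. *If $K<L$ and $r_K\le t<r_j$ for $K<j\le L$, then*
$$\sum_{j=K+1}^{L}r_j(r_j-2t)\le0.$$

*Proof.* All deficits at $x_K$ are at most $t$, and $|x_{K+1}-x_K|\le t$. Summing (2.2) with $y=x_K$ gives
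$$|x_L-x_K|^2\le t^2+\sum_{K<j<L}r_j(2t-r_j).$$
On the other hand $|x_L-x_K|\ge r_L-r_K\ge r_L-t>0$. The result follows since $(r_L-t)^2-t^2=r_L(r_L-2t)$. ∎

THEOREM 3.2. *If $\Omega$ has interior points, then*
$$|x_\nu-x^*|=O\big(e^{-3\mu^2\nu/2}\big),\tag{3.5}$$
*where the implied constant depends on the system and on the sequence.*

*Proof.* We may suppose that all $r_k>0$. After discarding finitely many iterates, we may also suppose that only rows with $l_i(x^*)=0$ are used. These form a pointed set by Lemma 2.3. From (2.1), and from (2.2) with $y=x^*$,
$$\mu^2\Big(\sum_{j\ge k}r_j\Big)^2\le|x_k-x^*|^2=\sum_{j\ge k}r_j^2\qquad(k\ge0).\tag{3.6}$$
Let $\bar r_k=\min(r_0,\dots,r_k)$. Fix $N\ge1$, and put
$$M_1=\sum_{k<N}r_k/\bar r_k\ge N,\qquad M_2=\sum_{k<N}(r_k/\bar r_k)^2.$$

We first bound $M_2$ by a decomposition into levels, of the kind used for reverse Hölder inequalities. For $t>0$, the indices $k<N$ with $\bar r_k\le t<r_k$ fall into maximal runs of consecutive integers. Each run is immediately preceded by an index $K$ with $r_K\le t$. By Lemma 3.1, the sum of $r_k(r_k-2t)$ over all these indices is non-positive. Multiply by $2t^{-3}$ and integrate over $t$. Since
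$$\int_{\bar r}^{r}2r(r-2t)\,t^{-3}\,dt=(r/\bar r)^2-4(r/\bar r)+3,$$
we find
$$M_2\le4M_1-3N\le\frac{4M_1^2}{3N}.\tag{3.7}$$

Next let $S(t)$ and $Q(t)$ be the sums of $r_k$ and of $r_k^2$ over all $k\ge0$ with $\bar r_k\le t$. These indices form a tail of the sequence, so $\mu^2S(t)^2\le Q(t)$ by (3.6). Put $C=r_0^{-1}\sum_{k\ge0}r_k<\infty$. Integrating term by term,
$$\int_{\bar r_N}^{r_0}\frac{S(t)}{t^2}\,dt\ge M_1-C,\qquad 2\int_{\bar r_N}^{r_0}\frac{Q(t)}{t^3}\,dt\le M_2+\bar r_N^{-2}\sum_{k\ge N}r_k^2\le M_2+\mu^{-2}.$$
In the last step we used $\sum_{k\ge N}r_k^2\le d_N^2$ and $d_N\le\bar r_N/\mu$. The latter follows from Lemma 2.1, because $d_k$ does not increase.

For $N>C$, Schwarz's inequality and (3.7) now give
$$(M_1-C)^2\le\log\frac{r_0}{\bar r_N}\int_{\bar r_N}^{r_0}\frac{S(t)^2}{t^3}\,dt\le\frac1{2\mu^2}\Big(\frac{4M_1^2}{3N}+\frac1{\mu^2}\Big)\log\frac{r_0}{\bar r_N}.$$
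Since $M_1\ge N$, it follows that
$$\log\frac{r_0}{\bar r_N}\ge\frac32\mu^2N\,\frac{(1-C/N)^2}{1+3/(4\mu^2N)}=\frac32\mu^2N-O(1).$$
As $|x_N-x^*|\le2d_N\le2\bar r_N/\mu$, this proves (3.5). ∎

**4. Lower bounds.** We first show that both the power $\theta^{2\nu}$ and the fourth root in (3.1) are correct. The example keeps all unused rows tied. This device, and the exponent $\frac14$, also occur in the work of Zamani and Glineur (**14**) on the last iterate of Polyak's subgradient method.

THEOREM 4.1. *For every $0<\mu<1$ and $N\ge1$ there are a system with constant $\mu$ and $\rho=\infty$, and a point $x_0\notin\Omega$, such that, with ties resolved in favour of the least index,*
$$|x_N-x^*|\ge d_N\ge\tfrac25R\,(1+4\mu^2N)^{1/4}(1-\mu^2)^N.$$

*Proof.* Let $w,e_{-1},e_0,\dots,e_{N+1}$ be orthonormal, and put
$$c_k=\frac1{4(N-k+\mu^{-2})}\qquad(0\le k\le N).$$
Define $u_0=\sqrt{c_0}\,e_{-1}$ and $u_{k+1}=u_k-\sqrt{c_{k+1}-c_k}\,e_k$, so that $|u_k|^2=c_k$. Take the inequalities $a_k\cdot x\ge1$, $0\le k\le N+1$, where
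$$a_k=\mu w+\theta\big(u_k+\sqrt{1-c_k}\,e_k\big)\quad(k\le N),\qquad a_{N+1}=\mu w+\theta\big(u_N-\sqrt{1-c_N}\,e_N\big).$$
Adjoin the two inequalities $(\mu w\pm\theta e_{N+1})\cdot x\ge0$.

Every row is a unit vector with $w$-component $\mu$, and the mean of the adjoined rows is $\mu w$. Hence the constant of the system is exactly $\mu$, and $\rho=\infty$. Start at $x_0=0$. Since $w/\mu\in\Omega$, we have $R\le1/\mu$. The adjoined inequalities are never violated.

For $k<N$ and $k<j\le N+1$, the product $\gamma_k=a_k\cdot a_j$ does not depend on $j$, and it satisfies (3.4) with equality. As $c_{k+1}-c_k=4c_kc_{k+1}\le\mu^4/4$, we have $\gamma_k\ge\mu^2/2>0$. By induction, at $x_k$ the rows $j<k$ are satisfied and the rows $k,\dots,N+1$ have the common deficit
$$r_k=\prod_{j<k}(1-\gamma_j)\qquad(k\le N).$$

For $k<N$ we have $c_k\le\frac18$ and $c_{k+1}-c_k\ge4c_k^2$. The bracket in (3.4) is therefore at least $1+c_k-2c_k^2\ge\exp(c_k-\frac52c_k^2)$. Also
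$$\sum_{k<N}c_k\ge\tfrac14\log\big(1+\tfrac12\mu^2N\big),\qquad\sum_{k<N}c_k^2\le\tfrac1{16}.$$
Finally, $\frac12(a_N+a_{N+1})=\mu w+\theta u_N$ has length at most $\sqrt5\,\mu/2$. Thus
$$d_N\ge\frac{2r_N}{\sqrt5\,\mu}\ge\frac2{\sqrt5}\,e^{-5/32}\,8^{-1/4}\,R\,(1+4\mu^2N)^{1/4}\theta^{2N},$$
and the numerical factor exceeds $\frac25$. ∎

The system depends on $N$, so there is no conflict with Theorem 3.2. The next example is a fixed system without interior points. Nearly half of its steps use rows which sum to zero.

THEOREM 4.2. *For every $\epsilon>0$ there are a consistent system with $\mu<\epsilon$, whose solution set has no interior, and a starting point such that*
$$\lim_{\nu\to\infty}|x_\nu-x^*|^{1/\nu}\ge\theta^{1+\epsilon}.$$

*Proof.* By a *simplex* we mean $p\ge2$ unit vectors with mutual products $-1/(p-1)$. Up to a factor, their only linear relation is that their sum vanishes. Fix an integer $s\ge3$, and put
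$$K=18s+7,\qquad h=\frac1{K-1},\qquad\kappa=\sqrt{1-1/s}.$$
For $q<1$ close to $1$, define $\beta$ and $\delta$ by
$$q^K=\kappa^2+\beta(q+\dots+q^{K-1}),\qquad\beta=h(1-\delta)/s.\tag{4.1}$$
Expansion at $q=1$ gives
$$\delta\sim K\big(s-\tfrac12\big)(1-q).\tag{4.2}$$
In particular $0<\delta<1$.

*The system.* Indices of vectors are read modulo $K$. Let $u_0,\dots,u_{K-1}$ be unit vectors with mutual products $-h(1-\delta)$. They are linearly independent. In an orthogonal space take unit vectors $w_0,\dots,w_{K-1}$ with
$$w_j\cdot w_k=-(1-2h)h+2h\cos\frac{2\pi(j-k)}K\qquad(j\ne k).$$
These are obtained as the orthogonal sum of a simplex scaled by $\sqrt{1-2h}$ and a regular $K$-gon of radius $\sqrt{2h}$. Their only linear relation is $\sum w_k=0$. Their mutual products lie in $[-3h,1)$, and $w_{k+i}\cdot w_k\ge0$ for $1\le i\le K/6$. Put
$$f_k=s^{-1/2}u_k-\kappa w_k.$$

To *split* a unit vector $g$ into $p$ parts is to form the vectors $p^{-1/2}g+(1-1/p)^{1/2}z_t$, where $z_1,\dots,z_p$ is a simplex in a new orthogonal subspace. The parts are orthonormal, and their sum is $\sqrt p\,g$. Split each $f_k$ into $s$ parts and each $w_k$ into $s-1$ parts. These parts are the rows of our system, and all $b_i=0$. The parts of all the $w_k$ sum to zero, so $\Omega$ has no interior.

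*The iterates.* Write $D_j(x)=-f_j\cdot x$. Choose $X_0$ in the span of the $u_k$ so that the following holds for $k=0$:
$$D_{k+i}(X_k)=q^k\big[q^i-\beta(1+q+\dots+q^{i-1})\big]\qquad(0\le i<K).\tag{4.3}$$
Define
$$X_{k+1}=X_k+q^kf_k+\kappa q^kw_k=X_k+s^{-1/2}q^ku_k.$$
This move lowers $D_k$ by $q^k/s$ and raises each other $D_j$ by $\beta q^k$. Using (4.1), we see by induction that (4.3) holds for all $k$. In particular $X_{k+K}=q^KX_k\neq0$.

We claim that the method passes from $X_k$ to $X_{k+1}$ in $2s-1$ steps of length $q^k/\sqrt s$, using first the parts of $f_k$ and then those of $w_k$. Along this path, the unused parts of the vector currently being treated have deficit $q^k/\sqrt s$, and its used parts have deficit $0$. We must check that all other rows have smaller deficits.

Apart from a component in the new subspace belonging to the current vector, each point of the path has the form $X-\kappa\tau q^kw_k$, with $X\in[X_k,X_{k+1}]$ and $0\le\tau\le1$. There are three cases.

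(a) If $w_j$ is not the current vector, its parts have deficit $s^{-1/2}\tau q^k\,w_j\cdot w_k$. This is less than $q^k/\sqrt s$, since either $j\not\equiv k$ or $\tau<1$.

(b) While $w_k$ is being treated, the parts of $f_k$ have deficit $s^{-1/2}\kappa^2(1-\tau)q^k<q^k/\sqrt s$.

(c) For $j=k+i$ with $1\le i<K$, the parts of $f_j$ have deficit at most
$$s^{-1/2}\big[D_j(X_{k+1})-\kappa^2\tau q^k\,w_j\cdot w_k\big].$$
If $i\le K/6$, the bracket is at most $q^{k+i}<q^k$. If $i>K/6$, then by (4.3) it is at most $q^k[1-h(i-1)/s+3h+o(1)]$ as $q\to1$, uniformly in $k$. This is less than $q^k$ for $q$ near $1$, because $i-1>3s$.

The claim follows. Hence $x^*=0$ and, since $|x_\nu|$ does not increase,
$$\lim|x_\nu|^{1/\nu}=q^{1/(2s-1)}.\tag{4.4}$$

*The constant $\mu$.* Let $e$ be the unit vector in the direction of $\sum u_k$. Each part of an $f_k$ has $e$-component $\mu_0=s^{-1}\sqrt{\delta/K}$, and each part of a $w_k$ has $e$-component $0$. The parts of the $f_k$ thus form a pointed set. Their mean is $\mu_0e$, so $\mu\le\mu_0$, and $\mu\to0$ as $q\to1$.

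For each $q$ choose a convex combination of length $\mu$ of a pointed set of rows. It omits some part of some $w_k$. The Gram matrix of the rows is continuous in $\delta$, so any limit point of the weights as $q\to1$ gives a vanishing combination for $\delta=0$, again omitting such a part.

In this limiting combination, the new subspaces force equal weights on the parts of any one vector. The $u_k$ now form a simplex, which forces equal weights on all the $f_k$. These then contribute zero, so all the $w_k$ have equal weights too. One of these weights is zero, and hence all are.

The total weight on the parts of the $f_k$ therefore tends to $1$. Taking $e$-components gives $\mu\sim\mu_0$. By (4.2),
$$\frac{\log(1/q)}{2s-1}\sim\Big(\frac{2s}{2s-1}\Big)^2\frac{\mu^2}2\sim\Big(\frac{2s}{2s-1}\Big)^2\log\frac1\theta .$$
In view of (4.4), it remains to take $s$ large and then $q$ close to $1$. ∎

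**5. Systematic projection.** In a *sweep* each row is examined once, and a step is made whenever its inequality is violated. In this section $x_t$ denotes the point reached after $t$ sweeps.

THEOREM 5. *Let $\Omega$ have interior points. Then the sweeps converge to a solution $x^*$, and:*

(a) *If $R<\rho$, then, even if the order changes from sweep to sweep,*
$$|x_t-x^*|\le2R\mu^{-1}\big(1-\tfrac12\mu^2\big)^t.$$

(b) *If the order is the same in every sweep, then for every starting point*
$$\limsup_{t\to\infty}|x_t-x^*|^{1/t}\le\frac{1-\sigma^2}{1+\sigma^2}.\tag{5.1}$$

*Proof.* Every inequality holds at some point of each sweep. Hence $r(x_t)$ is at most the length of the path from $x_t$ to $x_{t+1}$. The step lengths tend to zero, so $d(x_t)\to0$, and eventually $d(x_t)<\rho$. We may therefore assume $R<\rho$ throughout.

By Lemma 2.3 and (2.1), the total length of the path is at most $2R/\mu$. This proves convergence. Let $S_t$ be the length remaining after $t$ sweeps. By (2.1), and by (2.2) summed with $y=x_t$,
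$$\mu^2S_t^2\le|x^*-x_t|^2\le2r(x_t)S_t\le2(S_t-S_{t+1})S_t.$$
Thus $S_{t+1}\le(1-\frac12\mu^2)S_t$. Since $|x_t-x^*|\le S_t$, part (a) follows.

For (b), discard finitely many sweeps and then the rows with $l_i(x^*)>0$, which are no longer violated. Move $x^*$ to the origin. The remaining rows form a pointed set. Let $A$ be their matrix, in the order of the sweep. As in the theory of the Gauss–Seidel method, write
$$G=AA^T=I+L+L^T,$$
with $L$ strictly lower triangular.

Let $s_t\ge0$ be the vector of step lengths between $x_t$ and $x_{t+1}$, and put $p_t=\sum_{j\ge t}s_j$. Then $x_t=-A^Tp_t$ and $\|p_t\|_1=S_t$. The deficit of row $i$ at its turn is $(Gp_t-Ls_t)_i$, and the step length is the positive part of this number. Hence, componentwise,
$$(I+L)s_t\ge Gp_t.\tag{5.2}$$

Let $z_*$ be the radius of convergence of $\sum S_tz^t$. We have shown that $z_*>1$. Suppose that $z_*<(1+\sigma^2)/(1-\sigma^2)$, the right side being infinite if $\sigma=1$. Then
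$$D(z)=z+1-(z-1)\sigma^{-2}$$
is positive on $[1,z_*]$. For $1<z<z_*$ and fixed $t$, put $F=\sum_{j\ge0}z^js_{t+j}$ and $V=A^TF$. Interchanging sums,
$$\sum_{j\ge0}z^jp_{t+j}=\frac{zF-p_t}{z-1}.\tag{5.3}$$
So (5.2) gives $(z-1)(I+L)F\ge G(zF-p_t)$.

Because $F\ge0$, we may take the scalar product of this inequality with $F$. The order of the rows then disappears, since $2F\cdot(I+L)F=|F|^2+|V|^2$. Using (2.1), we obtain
$$2V\cdot A^Tp_t\ge(z+1)|V|^2-(z-1)|F|^2\ge D(z)|V|^2.$$
Consequently $\mu\|F\|_1\le|V|\le2S_t/D(z)$. Insert this in (5.3) and let $z$ increase to $z_*$. We get
$$\sum_{j\ge0}z_*^jS_{t+j}\le CS_t,$$
with a constant $C>1$ independent of $t$.

We finish by an argument of Datko's type (**2**). The tails $U_t=\sum_{j\ge t}z_*^jS_j$ satisfy $U_t\le C(U_t-U_{t+1})$. Therefore
$$z_*^tS_t\le U_t\le(1-1/C)^tU_0,$$
and the radius of convergence exceeds $z_*$. This contradiction proves (5.1). ∎

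In the asymptotic statements (3.5) and (5.1), only the rows active at $x^*$ matter. We may thus replace $\mu$ and $\sigma$ by the constants $\mu^*$ and $\sigma^*$ of that subsystem. If its rows are linearly independent, these are at least as large as the best constants in Hoffman's bounds for the particular $b_i$.

To see this, let $v=\sum p_ia_i$ be extremal in (2.1) for the subsystem. Choose $y\in\Omega$ near $x^*$ at which exactly the rows with $p_i>0$ are active. For small $\eta>0$ the point $y-\eta v$ is at distance $\eta|v|$ from $\Omega$. By Lagrange's condition, its largest deficit is $\mu^*\eta|v|$ in the first case, and its positive deficits have Euclidean norm $\sigma^*\eta|v|$ in the second. Under this non-degeneracy condition, therefore, the asymptotic gains persist when the earlier estimates are taken with constants adapted to the $b_i$.

Finally, take two half-planes with $a_1\cdot a_2=-c$, where $0<c<1$. Here $\mu^2=(1-c)/2$ and $\sigma^2=1-c$. Start at a point outside $\Omega$ whose nearest solution is the vertex. Each step after the first multiplies the error by $c=1-2\mu^2$, and each sweep after the first multiplies it by $(1-\sigma^2)^2$. Hence (5.1) is exact up to terms of order $\sigma^4$. The same example shows that the coefficient $\frac32$ in (3.5) cannot be raised above $2$. We have not determined its best value.
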